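\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Cx}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Counting the Knots of Coupled Splines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how sparse a curve fitted with rotation-invariant total variation is. For $M$ points in the plane, the representer theorem allows $2M$ knots. We prove that, under Gaussian noise, the fitted spline of degree $\alpha$ has $(c+o(1))M^{1/(2\alpha+3)}$ knots, and we identify $c$ and the limiting density of the knots. The law holds for every degree, every dimension, and every contour in the native space, and it does not depend on the regularization parameter within an admissible range. The density is that of the best free-knot approximation of the unknown contour. We deduce that the convex fit is optimally sparse up to an absolute factor and that its number of knots determines its error. We also compute the exact gain brought by the coupling of the coordinates. Finally, we show that the same fit can use all $M$ knots when the noise is removed.
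\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{parse} curve fitting seeks a spline that follows a contour with as few knots as possible. Since the search over knot locations is not convex, Llor\'ens Jover, Debarre, Aziznejad, and Unser \cite{source} replace the number of knots by a convex penalty, the rotation-invariant total variation (RI-TV). They prove that some solution has at most $2M$ knots, where $M$ is the number of contour points. This does not account for the sparsity that they observe: in one experiment, the bound is $976$ and the fit has $20$ knots. Nor does it say where the knots go, whether far fewer would do, or how much is gained by coupling the coordinates. We answer these questions in the limit of many noisy points.

Earlier work on the number of knots falls into two groups. The first is deterministic. Representer theorems \cite{FJ,UFW,Boyer} give bounds that are linear in $M$, and the sparsest solution can be computed for scalar piecewise-linear fits \cite{Debarre}. Approximation theory describes the ideal outcome for a known function $f$: the best knots for the $L_2$ error have a density proportional to $|f^{(\alpha+1)}|^{2/(2\alpha+3)}$ \cite{deBoor,Burchard,BS}.

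The second group is statistical. Error bounds are available for scalar total-variation splines \cite{MvdG,Tib} and for vector-valued variants \cite{Varma}. The number of knots is tied to the divergence of the estimator \cite{MW,TT,Vaiter}, through which such bounds control its order of magnitude. The closest exact results concern monotone estimation, which corresponds to degree zero and one coordinate. There, the asymptotic number of jumps is known \cite{Groeneboom,MW}. Pointwise limits are known for convex regression \cite{GJW} and for total-variation denoising of degree zero \cite{TVD}. For higher degrees, the pointwise theory of \cite{BW} was conditional on a conjecture used to control the spacing of the knots. We know of no published limit for the number or the density of the knots of a total-variation spline of positive degree, even with one coordinate.

We do not study individual knots. Instead, we find the limit of the optimal cost by the subadditive method of stochastic homogenization \cite{DM}. As is customary in statistical mechanics, we then differentiate this limit, here with respect to the local noise level. Stein's formula \cite{BZ} converts the derivative into a local divergence, which a spectral estimate identifies with the local number of knots.

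This yields three results. The first is a law of large numbers for the knots and the error. The second is that RI-TV solves the free-knot problem up to a factor that depends only on the degree and is bounded over all degrees. The third is an exact comparison with uncoupled regularization.

Section~\ref{sec:form} sets up the problem, Section~\ref{sec:law} states the knot law, and Section~\ref{sec:comp} contains the two comparisons. The proofs are in the appendices.

\section{Problem Formulation}\label{sec:form}

\subsection{Splines and RI-TV Regularization}

Let $\T=\R/\mathbb{Z}$. We fix a dimension $d\ge1$ and a degree $\alpha\ge1$, and we set
\[
n=\alpha+1,\qquad \gamma=\frac{2}{2n+1}.
\]
The Euclidean norm is $|\cdot|$. The RI-TV of $s:\T\to\R^d$ is
\[
\Reg(s)=\sup\{\langle\eta,\D^ns\rangle:\ \eta\in C^\infty(\T)^d,\ |\eta|\le1\},
\]
and the native space is $\mathcal{X}=\{s:\Reg(s)<\infty\}$. Periodicity gives $\|s'\|_\infty\le\Reg(s)$. A spline with $K$ knots satisfies $\D^ns=\sum_{k=1}^Ka_k\delta_{t_k}$, with distinct $t_k$ and nonzero $a_k\in\R^d$. In that case, $\Reg(s)=\sum_k|a_k|$.

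The true contour is any $r\in\mathcal{X}$. We denote by $A(t)$ the density of the absolutely continuous part of $\D^nr$ and define
\begin{equation}
\rho(t)=|A(t)|^\gamma,\qquad \Cx(r)=\int_\T\rho(t)\dd t.
\end{equation}
We call $r\in\mathcal{X}$ piecewise smooth if it is $C^\infty$ on each of finitely many closed arcs that cover $\T$. For $\alpha=1$, this allows corners, straight segments, and curved parts.

\subsection{Optimization Problem}

The contour points are
\[
p_m=r(m/M)+\sigma z_m,\qquad m=0,\ldots,M-1,
\]
where $\sigma>0$ and the $z_m$ are independent standard Gaussian vectors. We write $\langle u,v\rangle_M=\frac1M\sum_mu_m\cdot v_m$ and identify a curve with its samples in this product and its norm. The cost is
\begin{equation}\label{eq:cost}
\tfrac12\|s-p\|_M^2+\lambda\Reg(s).
\end{equation}
This is the cost of \cite{source} rescaled to period one. Their parameter equals $2M^n\lambda$.

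The \emph{grid fit} is the curve computed in \cite{source}, here with an integer stepsize $h$. It minimizes \eqref{eq:cost} over the periodized combinations of the symmetric B-splines $\beta^\alpha(Nt-k)$, where $N=M/h$. Such splines are determined by their samples \cite{Schoenberg}, so the minimizer is unique. The \emph{gridless fit} is any minimizer over $\mathcal{X}$ that is a spline with the fewest knots; spline minimizers exist by \cite{source,Boyer}.

Unless stated otherwise, $\hat s$ is the grid fit. It has $K$ knots, of which $K(I)$ lie in the arc $I$. Limits are taken as $M\to\infty$ through multiples of $h$, with $r,\sigma,n,d,h$ fixed.

\subsection{Range of the Regularization Parameter}

The natural length scale and the normalized parameter are
\begin{equation}
b=(\sigma^2/M)^{1/(2n+1)},\qquad \omega=\lambda/b^{2n}.
\end{equation}
We measure the regularity of $r$ by
\begin{align*}
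\Delta_1(\lambda)&=\inf_{|\eta|\le1}\big(\Reg(r)-\langle\eta,\D^nr\rangle+\lambda\|\eta^{(n)}\|_\infty^2\big),\\
\Delta_2(b)&=\sup_{|\tau|\le b}\|A(\cdot+\tau)-A\|_{L_1},
\end{align*}
where $\eta$ is smooth. Both quantities tend to zero with their argument.

\begin{definition}
A sequence $\lambda=\lambda_M$ is \emph{admissible} if $\omega\to\infty$ and one of the following conditions holds.
\begin{enumerate}
\item[(A)] $\omega\,(\Delta_1(\lambda)+\Delta_2(b))\to0$.
\item[(B)] The curve $r$ is $C^\infty$, $r^{(n)}$ has no zero, and $\lambda\le M^{-\epsilon}$ for some fixed $\epsilon>0$.
\end{enumerate}
It has \emph{low bias} if (A) holds, or if (B) holds with $\lambda=o(b^n)$.
\end{definition}

For every $r\in\mathcal{X}$, Condition (A) holds when $\omega$ grows slowly enough. For piecewise-smooth $r$, it holds throughout the range
\begin{equation}\label{eq:range}
M^{-2n/(2n+1)}\ll\lambda\ll M^{-n/(n+1)}.
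\end{equation}
To see this, take $\eta=A/\sqrt{|A|^2+\delta^2}$, cut it off within $2\delta$ of the breakpoints, and insert there bumps of width $\delta$ that match the directions of the atoms of $\D^nr$. This gives $\Delta_1(\lambda)\le C(\delta+\lambda\delta^{-2n})$, hence $\Delta_1(\lambda)\le C\lambda^{1/(2n+1)}$, while $\Delta_2(b)\le Cb$.

\section{The Knot Law}\label{sec:law}

\subsection{A Universal Constant}

Let $W$ be a scalar Brownian motion. For $a\ge0$ and $w>0$, we define
\begin{equation}\label{eq:cell}
\Phi_T(a,w)=\E\sup_{\substack{\varphi\in C_c^\infty(0,T)\\ \varphi^{(n)}\ge-a}}\Big(w\!\int\!\varphi\dd W-\frac12\!\int\!\varphi^2\Big).
\end{equation}

\begin{proposition}\label{prop:cell}
There is a constant $\kappa_n\in(0,\infty)$ such that
\[
\lim_{T\to\infty}\frac{\Phi_T(a,w)}{T}=\frac{\kappa_n}{2-\gamma}\,w^{2-\gamma}a^\gamma.
\]
Moreover, $\limsup_{n\to\infty}\kappa_n\le1/\pi$.
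\end{proposition}

Appendix~\ref{app:cell} contains the proof.

\subsection{Number of Knots, Density, and Error}

\begin{theorem}\label{thm:law}
Let $r\in\mathcal{X}$ and let $\lambda$ be admissible. For every arc $I\subseteq\T$,
\begin{equation}\label{eq:knots}
\E\,\Big|\,bK(I)-\kappa_n\int_I\rho(t)\dd t\,\Big|\to0.
\end{equation}
If $\lambda$ has low bias, then also
\begin{equation}\label{eq:risk}
\E\,\Big|\,\frac{\|\hat s-r\|_M^2}{b^{2n}}-\Big(1-\frac1{2n}\Big)\kappa_n\,\Cx(r)\Big|\to0.
\end{equation}
The gridless fit satisfies the same statements, with the positive part in place of the absolute value in \eqref{eq:knots}.
\end{theorem}

The proof occupies Appendices~\ref{app:cost} and~\ref{app:law}. When $\Cx(r)>0$, a polygonal fit thus has on the order of $M^{1/5}$ knots and a cubic fit on the order of $M^{1/9}$.

The parameter $\lambda$ is absent from \eqref{eq:knots}. Under (B), it can be raised from just above $M^{-2n/(2n+1)}$ to any negative power of $M$ without changing the number or the density of the knots to first order.

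The constant $\kappa_n$ cancels between \eqref{eq:knots} and \eqref{eq:risk}. With low bias and $\Cx(r)>0$, we obtain
\begin{equation}\label{eq:occam}
\|\hat s-r\|_M^2\sim\frac{2\alpha+1}{2\alpha+2}\,\frac{\sigma^2K}{M}
\end{equation}
in probability. The distance to the unknown contour can therefore be read from the number of knots. Although the spline has $dK$ amplitudes, the dimension does not appear.

\subsection{Role of the Noise}

Theorem~\ref{thm:law} has no noiseless counterpart, as we prove in Appendix~\ref{app:clean}.

\begin{proposition}\label{prop:clean}
Let $h=1$ and $\sigma=0$, and let $r$ and $\lambda>0$ satisfy (B). Then $K=M$ for all large $M$.
\end{proposition}

For the same contour and the same admissible $\lambda$, any fixed amount of Gaussian noise thus reduces the number of knots from $M$ to $O(M^{1/(2n+1)})$.

\section{Comparison with Other Fits}\label{sec:comp}

\subsection{Free-Knot Splines}

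Let $K_{\rm opt}$ be the smallest number of knots of a spline $s$ of degree $\alpha$ such that $\|s-r\|_{L_2}\le\|\hat s-r\|_{L_2}$. This competitor knows $r$ exactly and may place its knots anywhere.

\begin{theorem}\label{thm:opt}
Let $r$ be piecewise smooth with $\Cx(r)>0$, and let $\lambda$ be admissible with low bias. Then, in probability,
\[
\frac{K}{K_{\rm opt}}\to\Theta_n=2\pi\kappa_n\left(\frac{(2n-1)\kappa_n}{4n\,\zeta(2n)}\right)^{1/(2n)},
\]
where $\zeta$ is the Riemann zeta function. The constants $\Theta_n$ are bounded, and $\limsup_n\Theta_n\le2$. The gridless fit satisfies $1\le K/K_{\rm opt}\le\Theta_n+o_P(1)$.
\end{theorem}

The proof is in Appendix~\ref{app:opt}. The price of convex relaxation is thus the same for all such contours, in all dimensions, and at all noise levels.

\subsection{Uncoupled Regularization}

Let $\tilde s$ be the grid fit obtained with the (TV-$\ell_1$) penalty $\sum_i\Reg(s_i)$, and let $\tilde K$ be its number of distinct knots.

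\begin{theorem}\label{thm:sep}
Let $r$ be piecewise smooth with $\Cx(r)>0$, and let the parameters of both fits satisfy \eqref{eq:range}. Then the ratios $\tilde K/K$ and $\|\tilde s-r\|_M^2/\|\hat s-r\|_M^2$ both converge in probability to
\[
\mathcal{G}(r)=\frac{\sum_{i=1}^d\int_\T|A_i|^\gamma}{\int_\T|A|^\gamma}\in[1,d^{1-\gamma/2}].
\]
\end{theorem}

The proof is in Appendix~\ref{app:sep}. Coupling makes the fit both sparser and more accurate, unless $A$ is almost everywhere parallel to a coordinate axis. In the plane, the average of $\mathcal{G}$ over the rotations of any contour is $\frac1\pi\int_0^{2\pi}|\cos\vartheta|^\gamma\dd\vartheta$. This is about $1.60$ for $\alpha=1$ and $1.74$ for $\alpha=3$.

\section{Conclusion}

We have found the asymptotic number of knots, their density, and the error of RI-TV curve fitting. The convex program distributes its knots as the best free-knot spline does, and coupling improves sparsity and accuracy by the same explicit factor. Our results concern Gaussian noise and a single spline component. We have no closed form for $\kappa_n$, and for the gridless fit we obtain bounds on the number of knots rather than a limit. When $r$ is itself a spline, $\Cx(r)=0$ and our law only gives $K=o(M^{1/(2n+1)})$.

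\appendices

\section{Proof of Proposition~\ref{prop:cell}}\label{app:cell}

Throughout the appendices, $M$ is large and constants do not depend on it.

\subsection{A Bound on the Noise}

A \emph{cell} is a half-open interval of length between $1$ and $2$. For a function $G$ on an interval, $\|\D^nG\|$ is the total variation of the vector measure $\D^nG$ on the interior. We consider two kinds of pairs $(S,\varpi)$.
\begin{itemize}
\item In the continuous case, $S=wW$ and $\varpi$ is the Lebesgue measure.
\item In the discrete case, $\varpi$ has mass $1/(Mb)$ at each point $m/(Mb)$, and $S$ is the step function that jumps there by $w_mz_m/\sqrt{Mb}$.
\end{itemize}
The weights are deterministic and lie in $(0,2]$. The oscillation $Y$ of $S$ on a cell has uniformly bounded moments of every order.

\begin{lemma}\label{lem:noise}
For every $\theta\in(0,1]$, on every cell and for every $G$,
\[
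\Big|\int G\cdot\mathrm{d}S\Big|\le\theta\Big(\int|G|^2\dd\varpi+\|\D^nG\|\Big)+C_\theta(1+Y)^4.
\]
\end{lemma}

\begin{proof}
We claim that, for $0<\tau\le1$,
\begin{equation}\label{eq:interp}
\Big|\int G\cdot\mathrm{d}S\Big|\le CY\Big(\frac1\tau\int|G|\dd\varpi+\tau\|\D^nG\|\Big).
\end{equation}
Integration by parts bounds the left side by $CY(\|G\|_{L_1}+\|G'\|_{L_1})$. Taylor's formula on subintervals of length comparable to $\tau$ gives
\[
\|G'\|_{L_1}\le C\big(\tau^{-1}\|G\|_{L_1}+\tau^{n-1}\|\D^nG\|\big).
\]
This settles the continuous case. In the discrete case, $\|G\|_{L_1}\le C\int|G|\dd\varpi+C\|G'\|_{L_1}/(Mb)$, and the last term can be absorbed if $\tau\ge C'/(Mb)$. For smaller $\tau$, the trivial bound $YMb\int|G|\dd\varpi$ gives \eqref{eq:interp}. The lemma follows from $\tau=\theta/(C(1+Y))$ and Young's inequality.
\end{proof}

\subsection{Existence of the Limit}

Concatenation of test functions shows that $\Phi_T(1,1)$ is superadditive in $T$. It is positive because small multiples of any test function are feasible. A feasible $\varphi$ satisfies $\int\varphi^{(n)}=0$, hence $\|\D^n\varphi\|\le2T$, and Lemma~\ref{lem:noise} gives $\Phi_T(1,1)\le CT$ for $T\ge1$. By Fekete's lemma, $\Phi_T(1,1)/T$ has a limit in $(0,\infty)$, which we call $\kappa_n/(2-\gamma)$.

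For $a>0$, the substitution $\varphi(x)=a\ell^n\psi(x/\ell)$ with $\ell=(w/a)^\gamma$ gives $\Phi_T(a,w)=w^2\Phi_{T/\ell}(1,1)$. For $a=0$, only $\varphi=0$ is feasible. This proves the limit formula.

\subsection{Large Degrees}

In this subsection, constants are absolute. Fix $\Omega\in(1,2]$, let $T$ be an integer, and expand $\mathrm{d}W$ in a Fourier series on $[0,T]$. Then
\[
\int\varphi\dd W=\int\varphi\,W_0+\int\varphi^{(n)}\xi,
\]
where $W_0$ collects the angular frequencies in $[-\Omega,\Omega]$ and $(-1)^n\xi$ is the zero-mean $n$-fold primitive of the rest. Summing over frequencies gives
\[
\E\|W_0\|_{L_2}^2\le\Omega T/\pi+1,\quad \E[\xi(x)^2+\xi'(x)^2]\le C\Omega^{4-2n}.
\]
Take a Schwartz function $k\ge\mathbf{1}_{[0,1]}$ with spectrum in $[-1,1]$, and set $Z=\sum_{j\in\mathbb{Z}}k(\cdot-j)\sup_{[j,j+1]}|\xi|$. Then $Z$ is $T$-periodic, $Z\ge\xi$, $\E Z(x)^2\le C\Omega^{4-2n}$, and $\|Z^{(n)}\|_{L_2}\le\|Z\|_{L_2}$. If $\varphi^{(n)}\ge-1$, we obtain
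\[
\int\varphi^{(n)}\xi=\int(1+\varphi^{(n)})\xi\le\int Z+\|Z\|_{L_2}\|\varphi\|_{L_2}.
\]
Maximizing over $\|\varphi\|_{L_2}$ and letting $T\to\infty$ yields
\[
\frac{\kappa_n}{2-\gamma}\le\frac12\Big(\sqrt{\Omega/\pi}+C\Omega^{2-n}\Big)^2+C\Omega^{2-n}.
\]
We let $n\to\infty$ and then $\Omega\to1$ to complete the proof. \hfill$\square$

\section{Limit of the Optimal Cost}\label{app:cost}

We first show that the boundary conditions in \eqref{eq:cell} are immaterial. We then center the cost at a reference curve and compare it with a sum of independent scalar problems.

\subsection{Free Boundaries}

Let $\Psi_T(a,w,\theta)$ be the expected supremum of
\begin{equation}\label{eq:free}
w\int_0^T\varphi\dd W-\frac12\int_0^T\varphi^2-\theta\|\D^n\varphi\|
\end{equation}
over all $\varphi$ with $\|\D^n\varphi\|<\infty$ and $\D^n\varphi\ge-a$ on $(0,T)$. By Lemma~\ref{lem:noise}, $\Psi_T\le C_\theta T$ for $T\ge1$, uniformly in $a$ and $w\le2$.

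\begin{lemma}\label{lem:free}
For $\theta>0$, $w\le2$, and integer $T\to\infty$,
\[
\limsup\frac{\Psi_T(a,w,\theta)}{T}\le\frac{\kappa_n}{2-\gamma}\,w^{2-\gamma}a^\gamma.
\]
\end{lemma}

\begin{proof}
It suffices to consider those $\varphi$ for which \eqref{eq:free} is nonnegative. By Lemma~\ref{lem:noise}, both \eqref{eq:free} and $\int\varphi^2+\|\D^n\varphi\|$ are then at most $Z=C_\theta\sum_{j=1}^T(1+Y_j)^4$. Here $Z\ge T$ and $\E Z^2\le CT^2$.

Testing the positive measure $\D^n\varphi+a\dd x$ against translates of a fixed bump shows that $|\D^n\varphi|$ has mass at most $C\sqrt Z$ on every unit interval in $[1,T-1]$. Hence $|\varphi^{(k)}|\le C\sqrt Z$ on $[1,T-1]$ for all $k<n$.

Let $L=\lceil T^{3/4}\rceil$. Choose a smooth $0\le\chi\le1$ supported in $[2,T-2]$, equal to one on $[L,T-L]$, and with derivatives of orders $1,\ldots,n$ bounded by $C/L$. Leibniz's rule gives
\[
\D^n(\chi\varphi)\ge-a-C\sqrt Z/L.
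\]
Fix $\delta>0$. On the event $\{Z\le T^{5/4}\}$ and for large $T$, small mollifications of $\chi\varphi$ are feasible for $\Phi_T(a+\delta,w)$. The complementary event contributes at most $\E Z^2/T^{5/4}=o(T)$ to $\Psi_T$.

Passing from $\varphi$ to $\chi\varphi$ does not increase the $L_2$ norm. The difference $(1-\chi)\varphi$ is supported in $2L$ cells and satisfies $\|\D^n((1-\chi)\varphi)\|\le CZ$. By Lemma~\ref{lem:noise}, its integral against $w\dd W$ is at most $C\delta Z+C_\delta\sum(1+Y_j)^4$, where the sum runs over these cells. Therefore,
\[
\Psi_T(a,w,\theta)\le\Phi_T(a+\delta,w)+C\delta T+C_\delta L+o(T).
\]
We divide by $T$, apply Proposition~\ref{prop:cell}, and let $\delta\to0$.
\end{proof}

\subsection{Centering}

Fix an arc $I$ and a weight $w=1+\tau\mathbf{1}_I$ with $|\tau|\le1/2$. Let $E_w$ be the cost \eqref{eq:cost} for the data $r+\sigma wz$, and let $\hat s_w$ be the corresponding grid or gridless fit. We now choose a deterministic curve $f$ and a smooth field $\eta$ with $|\eta|\le1$.

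Under (A), we take $f=r$ and a near-minimizer $\eta$ for $\Delta_1(\lambda)$, so that
\begin{equation}\label{eq:etaA}
\omega\big(\Reg(r)-\langle\eta,\D^nr\rangle\big)\to0,\qquad\lambda\|\eta^{(n)}\|_\infty=o(b^n).
\end{equation}

Under (B), we write $U(f)=f^{(n)}/|f^{(n)}|$ and iterate
\begin{equation}\label{eq:iter}
f_0=r,\qquad f_{k+1}=r-\lambda(-\D)^nU(f_k).
\end{equation}
By induction, $f_k-r=O(\lambda)$ and $f_{k+1}-f_k=O(\lambda^{k+1})$ in every $C^m$ norm. We fix $k\ge1/\epsilon$ and take $f=f_k$ and $\eta=U(f)$. All derivatives of $\eta$ are then bounded in $M$, and
\begin{equation}\label{eq:etaB}
\|f-r+\lambda(-\D)^n\eta\|_\infty=O(1/M).
\end{equation}

In both cases, $\Reg(f)\le C$ and $\|\eta^{(n)}\|_\infty=o(b^{-n})$. The Landau--Kolmogorov inequality gives
\begin{equation}\label{eq:slow}
b\,\|\eta'\|_\infty\to0.
\end{equation}
For $s\in\mathcal{X}$, we set $g=s-f$ and
\begin{gather*}
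X=b^{-n}\|g\|_M,\qquad \nu(g)=b^{-2n}\sigma\langle z,g\rangle_M,\\
B(s)=\Reg(s)-\langle\eta,\D^ns\rangle\ge0,\\
F_w(s)=b^{-2n}\big(E_w(f)-E_w(s)\big).
\end{gather*}

\begin{lemma}\label{lem:center}
Uniformly in $s$ and $z$,
\begin{align}
F_w(s)&=\nu(wg)-\tfrac12X^2-\omega B(s)\nonumber\\
&\quad+o(1)\big(1+X+\Reg(g)\big),\label{eq:center}\\
\Reg(g)&\le C+2B(s)+X.\label{eq:Rg}
\end{align}
\end{lemma}

\begin{proof}
Expanding the squares shows that the remainder in \eqref{eq:center} equals
\[
\omega B(f)-b^{-2n}\big[\langle f-r,g\rangle_M+\lambda\langle\eta,\D^ng\rangle\big].
\]
We recall that $1/M=O(b^{2n+1})$. Since $\|g'\|_\infty\le\Reg(g)$,
\begin{equation}\label{eq:lin}
|\langle\eta,\D^ng\rangle|\le\|\eta^{(n)}\|_\infty\big(\|g\|_M+\Reg(g)/M\big).
\end{equation}
Under (A), \eqref{eq:etaA} and \eqref{eq:lin} prove \eqref{eq:center}. Under (B), $B(f)=0$. By \eqref{eq:etaB} and the error bound for Riemann sums, the bracket is at most $C(\|g\|_M+\Reg(g))/M$ in absolute value, which again suffices. Finally, \eqref{eq:Rg} follows from \eqref{eq:lin} and $\Reg(g)\le2\Reg(f)+B(s)+\langle\eta,\D^ng\rangle$.
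\end{proof}

Any $s\in\mathcal{X}$ can be rounded to a grid spline by keeping its mean and moving the mass of $\D^ns$ to the nearest grid knots. This does not increase $\Reg$. It moves $s$ by at most $C\Reg(s)/M$ because the periodic Green's function of $\D^n$ is Lipschitz. Hence, whenever $\Reg(s)+\|s-r\|_\infty\le C$,
\begin{equation}\label{eq:round}
F_w(\hat s_w)\ge F_w(s)-C'b\,(1+\|z\|_M).
\end{equation}

\subsection{Convergence}

\begin{proposition}\label{prop:cost}
At $s=\hat s_w$, we have $\E[X^2+\Reg(g)]\le C$ and $\omega\,\E B(s)\to0$. Moreover, $F_w(\hat s_w)$ converges in mean to
\[
\Lambda(w)=\frac{\kappa_n}{2-\gamma}\int_\T w^{2-\gamma}\rho\dd t.
\]
\end{proposition}

\begin{proof}
\textbf{Step 1: A priori bound.} Write $g(t)=b^nG(t/b)$. With the discrete pair $(S,\varpi)$ and the identity $\sigma^2/M=b^{2n+1}$, we have
\begin{gather*}
\nu(wg)=b\int G\cdot\mathrm{d}S,\qquad X^2=b\int|G|^2\dd\varpi,\\
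\Reg(g)=b\int\mathrm{d}|\D^nG|,\qquad B(s)=b\int(\mathrm{d}|\mu|-\eta\cdot\mathrm{d}\mu).
\end{gather*}
Here, $\mu=\mu_M+\D^nG$, the measure $\mu_M$ is the $n$th derivative of $b^{-n}f(b\,\cdot)$, and $\eta$ is read in the rescaled variable. Lemma~\ref{lem:noise} gives $|\nu(wg)|\le\frac14(X^2+\Reg(g))+\Xi$, where $\Xi$ does not depend on $g$ and $\E\,\Xi\le C$. We combine this with Lemma~\ref{lem:center} and with \eqref{eq:round} for $s=f$. Since $\omega\to\infty$, we obtain at $s=\hat s_w$ that
\begin{equation}\label{eq:apriori}
\E[X^2+\Reg(g)+\omega B(s)]\le C.
\end{equation}

\textbf{Step 2: Upper bound.} Fix an integer $T$ and a small $\theta>0$. Cut $\T$ into blocks of length $Tb$, the last one having a length in $[Tb,2Tb)$. The last block and those that contain an endpoint of $I$ are called exceptional. On each rescaled block, let $V$ be the supremum over all $G$ of
\begin{multline}\label{eq:block}
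\int G\cdot\mathrm{d}S-\frac12\int|G|^2\dd\varpi-\theta\|\D^nG\|\\
-\frac\omega2\int(\mathrm{d}|\mu|-\eta\cdot\mathrm{d}\mu),
\end{multline}
with the last integral taken over the interior. Lemma~\ref{lem:noise} gives $\E V\le C_\theta T$. By \eqref{eq:center} and \eqref{eq:apriori},
\begin{equation}\label{eq:split}
\E\Big[F_w(\hat s_w)+\frac\omega2B(\hat s_w)\Big]\le b\sum_{\rm blocks}\E V+C\theta+o(1).
\end{equation}

Let $V_M(t)$ be the value of the block that contains $t$. We claim that, for almost every $t$,
\begin{equation}\label{eq:claim}
\limsup_M\E V_M(t)\le\Psi_T(|A(t)|,w(t),\theta)+2nd.
\end{equation}
Translate the rescaled block to $[0,T)$. For almost every $t$, the block is eventually not exceptional, and $\mu_M\to A(t)\dd x$ on it in total variation. This is Lebesgue's differentiation theorem under (A) and uniform convergence under (B). Take a subsequence that realizes the upper limit. By \eqref{eq:slow}, we may assume that $\eta$ converges uniformly on the block to a deterministic constant $v$ with $|v|\le1$.

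We realize the jumps of $S$ as increments of $w(t)\mathbf{W}$, where $\mathbf{W}$ is a Brownian motion in $\R^d$. Then $S\to w(t)\mathbf{W}$ uniformly. By Lemma~\ref{lem:noise}, $V_M(t)$ is bounded above by a fixed integrable variable, so the reverse Fatou lemma lets us argue path by path.

Consider a further subsequence on which $V_M(t)$ is bounded below. By Lemma~\ref{lem:noise}, the three negative terms of \eqref{eq:block} are bounded at near-maximizers. Since $n\ge2$, these functions have a subsequence that converges in $W^{1,1}$ and uniformly to some $G$. The first two terms of \eqref{eq:block} converge, the first by integration by parts, and $\|\D^nG\|$ is lower semicontinuous. Since $\omega\to\infty$, lower semicontinuity also shows that $\mu=A(t)\dd x+\D^nG$ satisfies $|\mu|=v\cdot\mu$.

It follows that $\mu$ is a nonnegative measure times a deterministic unit vector $u$. Indeed, we take $u=v$ if $|v|=1$, and otherwise $\mu=0$ and any $u$ will do. The component $\varphi=u\cdot G$ satisfies $\D^n\varphi\ge-|A(t)|$, so it contributes at most the supremum of \eqref{eq:free}. The component of $G$ orthogonal to $u$ has a prescribed $n$th derivative. It thus lies in a deterministic affine space of dimension $n(d-1)$. Over that space, the expected supremum of the first two terms is at most $w(t)^2n(d-1)/2$. This proves \eqref{eq:claim}.

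The sum term in \eqref{eq:split} is at most $T^{-1}\int\E V_M(t)\dd t+o(1)$, the integral being over the nonexceptional blocks. We let $M\to\infty$, then $T\to\infty$, then $\theta\to0$. The reverse Fatou lemma and Lemma~\ref{lem:free} give
\begin{equation}\label{eq:upper}
\limsup_M\E\Big[F_w(\hat s_w)+\frac\omega2B(\hat s_w)\Big]\le\Lambda(w).
\end{equation}

\textbf{Step 3: Lower bound.} Keep the same blocks. Let $\mathcal{F}\subset C_c^\infty(0,T)$ be a finite family that contains $0$ and whose members satisfy $\psi^{(n)}>-1$. To the nonexceptional block $j$, which starts at $\tau_j$, we attach a number $\bar a_j\ge0$ and a unit vector field $u$.
\begin{itemize}
\item Under (A), $u$ is constant on the block and $\bar a_ju$ is the average of $A$ there.
\item Under (B), $u=\eta$ and $\bar a_j$ is the minimum of $|f^{(n)}|$ on the block.
\end{itemize}
On that block, set $\varphi(t)=b^n\bar a_j\psi_j((t-\tau_j)/b)$, where $\psi_j\in\mathcal{F}$ maximizes the contribution of the block to
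\[
\Gamma=\nu(wu\varphi)-\tfrac12b^{-2n}\|\varphi\|_M^2.
\]
We set $\varphi=0$ on exceptional blocks. All contributions are nonnegative, the variables $u(m/M)\cdot z_m$ are independent standard Gaussians, and $\bar a_j\to|A(t)|$ on the block of almost every $t$. Fatou's lemma gives
\begin{equation}\label{eq:gain}
\liminf_M\E\,\Gamma\ge\frac1T\int_\T\Phi_T^{\mathcal{F}}(|A(t)|,w(t))\dd t,
\end{equation}
where $\Phi_T^{\mathcal{F}}(a,w)$ is \eqref{eq:cell} with the supremum restricted to $a\mathcal{F}$. We now construct a curve $s$ with $\Reg(s)+\|s-r\|_\infty\le C$ and $\E F_w(s)\ge\E\,\Gamma-o(1)$.

Under (A), take $s=r+u\varphi$. On block $j$, the function $\bar a_j+\varphi^{(n)}$ is nonnegative and has mean $\bar a_j$. Consequently,
\[
\Reg(s)-\Reg(r)\le\sum_j\int_{\text{block }j}|A-\bar a_ju|\le2T\Delta_2(b).
\]
Hence $F_w(s)\ge\Gamma-2T\omega\Delta_2(b)=\Gamma-o(1)$. Since $s-r$ vanishes somewhere and has bounded RI-TV, it is bounded.

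Under (B), we must correct for the rotation of $\eta$. Let $\D^{-k}$ remove the mean and take the zero-mean $k$-fold primitive, and set
\[
e=\sum_{k=1}^n(-1)^k\binom nk\D^{-k}(\eta^{(k)}\varphi).
\]
Then $|e|+|e'|\le Cb^n$. The identity
\[
\eta\varphi^{(n)}=\sum_{k=0}^n(-1)^k\binom nk\D^{n-k}(\eta^{(k)}\varphi)
\]
shows that $\D^n(\eta\varphi+e)-\eta\varphi^{(n)}$ is a constant of size $O(b^n)$. Let $e_\delta$ be a mollification of $e$ at the scale $\delta=\lambda^{1/(2n)}\to0$, and take $s=f+\eta\varphi+e-e_\delta$. We get
\[
\D^ns=(|f^{(n)}|+\varphi^{(n)})\,\eta+y,\qquad|y|\le Cb^n\delta^{1-n}.
\]
The coefficient of $\eta$ is bounded below by a positive constant because $\mathcal{F}$ is finite and its constraint is strict. The inequality $|c\eta+y|\le c+\eta\cdot y+|y|^2/(2c)$, valid for $c>0$, then gives
\[
\omega B(s)\le C\lambda\delta^{2-2n}=C\delta^2\to0.
\]
The function $e-e_\delta$ is $O(\delta b^n)$ and has Lipschitz constant $O(b^n)$. It changes $X^2$ by $o(1)$. Summation by parts against the partial sums of $wz$ gives $\E|\nu(w(e-e_\delta))|\le Cb^{-n}M^{-1/2}\to0$. Since $X$ and $\Reg(g)$ are bounded, \eqref{eq:center} yields $\E F_w(s)\ge\E\,\Gamma-o(1)$.

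We now combine \eqref{eq:round} and \eqref{eq:gain}. We let $\mathcal{F}$ increase to a countable family that is $C^1$-dense in the feasible set for $a=1$, and then let $T\to\infty$. Monotone convergence, Fatou's lemma, and Proposition~\ref{prop:cell} give $\liminf\E F_w(\hat s_w)\ge\Lambda(w)$. Together with \eqref{eq:upper}, this proves that $\E F_w(\hat s_w)\to\Lambda(w)$ and $\omega\,\E B(\hat s_w)\to0$.

\textbf{Step 4: Concentration.} As a function of $z$, $F_w(\hat s_w)$ is a maximum of affine functions. Its gradient consists of the samples of $b^{-2n}\sigma wg/M$ and has squared norm at most $4bX^2$. By the Gaussian Poincar\'e inequality and \eqref{eq:apriori}, its variance is $O(b)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:law}}\label{app:law}

\subsection{Knots and the Jacobian}

The map from $p$ to the samples of $\hat s$ is a proximal map. It is therefore $1$-Lipschitz, and its Jacobian $J$ exists almost everywhere, is symmetric, and satisfies $0\preceq J\preceq\mathrm{Id}$. Let $\Pi_I$ be the projection onto the samples that lie in $I$.

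\begin{lemma}\label{lem:jac}
For almost every $p$ and every arc with $0<|I|<1$, both fits satisfy
\begin{equation}\label{eq:jac1}
K(I)\le\tr(\Pi_IJ)+nd.
\end{equation}
The grid fit also satisfies
\begin{equation}\label{eq:jac2}
\tr J\le K+C\big(1+(\Reg(\hat s)/\lambda)^{1/(2n)}\big).
\end{equation}
\end{lemma}

\begin{proof}
Write $\D^n\hat s=\sum_ka_k\delta_{t_k}$. Let $\mathcal{V}$ be the space of splines $q$ with $\D^nq=\sum_kc_ka_k\delta_{t_k}$ for some scalars $c_k$. The function $\tau\mapsto\Reg(\hat s+\tau q)$ is affine until an amplitude vanishes.

Sampling is injective on $\mathcal{V}$. This is clear for the grid fit. For the gridless fit, a nonzero $q\in\mathcal{V}$ with zero samples would leave the cost affine in $\tau$, hence constant. Moving along $q$ would then remove a knot, which contradicts minimality.

Optimality means that $\lambda\Reg(s)-\langle p-\hat s,s\rangle_M$ is nonnegative on the search space and vanishes at $\hat s$. Being affine along $q\in\mathcal{V}$, it also vanishes at $\hat s+\tau q$ for small $\tau$. That curve is thus optimal for the data $p+\tau q$, which shows that $Jq=q$.

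Set $c_k=0$ for $t_k\notin I$. After lifting $I$ to the real line, impose the $nd$ conditions $\sum_kc_ka_kt_k^i=0$ for $0\le i<n$. The resulting measures are the $n$th derivatives of splines supported in $I$. Hence $\Pi_IJ\Pi_I\succeq0$ is the identity on a space of dimension at least $K(I)-nd$, which proves \eqref{eq:jac1}.

For \eqref{eq:jac2}, let $\mathcal{U}$ be the space of splines $q$ with $\D^nq=\sum_kq_k\delta_{t_k}$ and $q_k\in\R^d$, equipped with $\langle\cdot,\cdot\rangle_M$. The amplitude at each grid point is a Lipschitz function of $p$, so its derivative vanishes almost everywhere on its zero set. The range of $J$ therefore lies in $\mathcal{U}$ for almost every $p$. For $q\in\mathcal{U}$, the identity
\[
\langle\hat s-p,q\rangle_M+\lambda\sum_k\frac{a_k}{|a_k|}\cdot q_k=0
\]
holds in a neighborhood of $p$. Differentiating it, as in \cite{Vaiter}, shows that $J$ is the projection onto $\mathcal{U}$ followed by $(\mathrm{Id}+Q)^{-1}$, where $Q$ is the symmetric operator on $\mathcal{U}$ with
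\[
\langle Qq,q\rangle_M=\lambda\sum_k\frac{|q_k^\perp|^2}{|a_k|}.
\]
Here, $q_k^\perp$ is the component of $q_k$ orthogonal to $a_k$. If $K=0$, then $\tr J=d$. Otherwise, let $R=\Reg(\hat s)>0$.

Given $1\le m\le M$, choose at most $2m$ cut points such that each open arc between them has length at most $1/m$ and $|\D^n\hat s|$-mass at most $R/m$. Consider those $q\in\mathcal{U}$ for which every $q_k$ is orthogonal to $a_k$ and whose right derivatives of orders $0,\ldots,n-1$ vanish at the cut points. They form a subspace of codimension at most $K+2ndm$. On each arc, Taylor's formula and the Cauchy--Schwarz inequality give
\[
|q|^2\le m^{2-2n}\,\frac Rm\sum_{t_k\in\text{arc}}\frac{|q_k|^2}{|a_k|}.
\]
Each arc contains at most $2M/m$ samples, so that
\[
\|q\|_M^2\le\frac{2R}{\lambda m^{2n}}\langle Qq,q\rangle_M.
\]
By the min-max principle, at most $K+2ndm$ eigenvalues of $Q$ are smaller than $\lambda m^{2n}/(2R)$. Since $\dim\mathcal{U}\le dM$,
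\[
\tr J\le K+2nd\sum_{m\ge0}\Big(1+\frac{\lambda m^{2n}}{2R}\Big)^{-1},
\]
which implies \eqref{eq:jac2}.
\end{proof}

\subsection{Passage to the Limit}

Let $g=\hat s-f$ and $\nu_I=\nu(\mathbf{1}_Ig)$. For $w=1+\tau\mathbf{1}_I$, we use $\hat s$ as a competitor and obtain
\[
F_w(\hat s_w)\ge F_1(\hat s)+\tau\nu_I.
\]
Thus, $\nu_I$ lies between the difference quotients of the optimal value at $-\tau$ and at $\tau$. By Proposition~\ref{prop:cost}, these converge in mean to the difference quotients of $\Lambda$. Letting $\tau\to0$ gives
\begin{equation}\label{eq:nu}
\nu_I\to\kappa_n\int_I\rho\dd t\quad\text{in mean}.
\end{equation}

For a Lipschitz map $H$ and a standard Gaussian vector $z$, the variable $z\cdot H(z)-\operatorname{div}H(z)$ has mean zero and second moment $\E|H|^2+\E\tr((\nabla H)^2)$ \cite{BZ}. We take for $H$ the samples of $\mathbf{1}_Ig/\sigma$. Then
\begin{gather*}
z\cdot H=\nu_I/b,\qquad\operatorname{div}H=\tr(\Pi_IJ),\\
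|H|^2\le X^2/b,\qquad\tr((\nabla H)^2)\le\tr(\Pi_IJ).
\end{gather*}
It follows that $\E\tr(\Pi_IJ)=O(1/b)$ and $\E(\nu_I-b\tr(\Pi_IJ))^2=O(b)$. By \eqref{eq:nu}, $b\tr(\Pi_IJ)\to\kappa_n\int_I\rho$ in mean.

By additivity and monotonicity, it suffices to treat arcs with $0<|I|<1$. For the gridless fit, \eqref{eq:jac1} gives the claimed bound. For the grid fit, we apply \eqref{eq:jac1} to $I$ and to its complement and use \eqref{eq:jac2}. Since $\E\Reg(\hat s)\le C$, this gives
\[
b\,\E|K(I)-\tr(\Pi_IJ)|\le C\big(b+\omega^{-1/(2n)}\big)\to0,
\]
which proves \eqref{eq:knots}.

Finally, \eqref{eq:center}, \eqref{eq:nu}, and Proposition~\ref{prop:cost} show that $X^2$ has the same limit in mean as $2(\nu_\T-F_1(\hat s))$, namely
\[
2\Big(1-\frac1{2-\gamma}\Big)\kappa_n\Cx(r)=\Big(1-\frac1{2n}\Big)\kappa_n\Cx(r).
\]
With low bias, $\|f-r\|_\infty=o(b^n)$, and \eqref{eq:risk} follows. \hfill$\square$

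\section{Proof of Proposition~\ref{prop:clean}}\label{app:clean}

\begin{proof}
Let $\nabla_M$ be the central difference of step $1/M$, let $H_Mf=\sum_k\beta^\alpha(k)f(\cdot-k/M)$, and let $L_M=M^n\nabla_M^nH_M^{-1}$. The symbol of $H_M$ is bounded below by a positive constant \cite{Schoenberg}. Hence the operators $L_M$ are uniformly bounded from each Sobolev space of order $m+n$ to that of order $m$, and $L_Mr\to r^{(n)}$ in all these spaces. The grid spline that interpolates a smooth $f$ has amplitude $(L_Mf)(t)/M$ at the grid knot $t$.

We run the iteration \eqref{eq:iter} with $L_M$ in place of $\D^n$, including in the definition of $U$. As before, $f_{k+1}-f_k=O(\lambda^{k+1})$ and $|L_Mf_k|\ge c>0$ for fixed $k$ and large $M$. By summation by parts, the interpolant of $f_k$ satisfies the first-order optimality condition for the data
\[
f_k+\lambda(-1)^nL_MU(f_k)=r+f_k-f_{k+1}.
\]
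Since the fit is $1$-Lipschitz in the data, $\|\hat s-f_k\|_M=O(\lambda^{k+1})$. The amplitudes of $\hat s$, multiplied by $M$, therefore differ from the values of $L_Mf_k$ by $O(M^{n+1/2}\lambda^{k+1})$. This tends to zero if $k$ is large enough, so no amplitude vanishes.
\end{proof}

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

\begin{proof}
Barrow and Smith \cite{BS} prove the following for a smooth scalar function $\psi$ on a compact interval. Its smallest squared $L_2$ distance to a spline of degree $n-1$ with $k$ free knots is
\[
\Big(c_n\Big(\int|\psi^{(n)}|^\gamma\Big)^{2n+1}+o(1)\Big)k^{-2n},\qquad c_n=\frac{2\zeta(2n)}{(2\pi)^{2n}}.
\]
Suppose that finitely many functions $\psi_i$ share a budget of $k$ knots. By H\"older's inequality, the best total error obeys the same formula with $\sum_i\int|\psi_i^{(n)}|^\gamma$ in place of the integral.

Let $\varepsilon_k$ be the smallest $L_2$ distance from $r$ to a periodic spline with at most $k$ knots. Cut $\T$ into short arcs on which $r$ is smooth. On each arc, choose an orthonormal frame whose first vector is parallel to $A$ at the midpoint. Keeping only the first components of $r$ gives a lower bound on $\varepsilon_k$. Approximating all components with separate knots gives an upper bound, since pieces can be joined with $n$ nearby knots and an arbitrarily small additional error. As the arcs shrink, the two sums of integrals both tend to $\Cx(r)$. Hence
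\[
k^{2n}\varepsilon_k^2\to c_n\,\Cx(r)^{2n+1}.
\]

Since $\Reg(\hat s-r)$ and $\|\hat s-r\|_\infty$ are bounded in probability, $\|\hat s-r\|_{L_2}^2=\|\hat s-r\|_M^2+O_P(1/M)$. By \eqref{eq:risk},
\[
bK_{\rm opt}\to\Cx(r)\left(\frac{c_n}{(1-\frac1{2n})\kappa_n}\right)^{1/(2n)}
\]
in probability, for either fit. Theorem~\ref{thm:law} and the trivial inequality $K\ge K_{\rm opt}$ give the statements about $K/K_{\rm opt}$. Those about $\Theta_n$ follow from Proposition~\ref{prop:cell}.
\end{proof}

\section{Proof of Theorem~\ref{thm:sep}}\label{app:sep}

\begin{proof}
The uncoupled problem splits into $d$ independent scalar problems, each of which satisfies (A). Theorem~\ref{thm:law} with $d=1$ gives their errors and the sizes of their knot sets $\mathcal{K}_1,\ldots,\mathcal{K}_d$. The errors add up. It remains to show that the knot sets are disjoint with probability tending to one.

Replace $r_1$ by $r_1(\cdot-j/N)$. By equivariance under grid shifts, the pair $(\mathcal{K}_1,\mathcal{K}_2)$ then has the law that $(\mathcal{K}_1+j/N,\mathcal{K}_2)$ had before. The mean of the Gaussian data moves by $O(j/\sqrt M)$ in Euclidean norm, so the two laws are within $O(j/\sqrt M)$ in total variation. At most $|\mathcal{K}_1||\mathcal{K}_2|$ grid shifts of $\mathcal{K}_1$ meet $\mathcal{K}_2$. Averaging over $1\le j\le L\le N$ gives
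\[
\mathbb{P}(\mathcal{K}_1\cap\mathcal{K}_2\ne\emptyset)\le\frac{CL}{\sqrt M}+\frac{\E|\mathcal{K}_1|\;\E|\mathcal{K}_2|}{L}.
\]
The last numerator is $O(b^{-2})=O(M^{2/5})$ because $n\ge2$. Both terms tend to zero for $L=\lceil M^{9/20}\rceil$. The same argument applies to every pair of coordinates. The bounds on $\mathcal{G}$ follow from $|A|^\gamma\le\sum_i|A_i|^\gamma\le d^{1-\gamma/2}|A|^\gamma$.
\end{proof}

\end{document}
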